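\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\tau}
\newcommand{\kl}{\mathrm{kl}}

\title{Pointwise Confidences from Pairwise Comparisons:\\ Minimax Rates for the Logistic Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{pairwise comparison (Pcomp) classification}, the learner receives $n$ pairs of instances whose hidden labels are never $(-1,+1)$. Feng et al.\ (2021) train with the logistic loss and bound the excess risk by $O(1/\sqrt n)$. We determine how far any learner can improve this bound for finite classes. Take $M$ scores of unrestricted magnitude, one of which has classification error at most a given $\tau$. Let $\eps=(\log M)/n\le1$, and keep the class prior away from $0$ and $1$. With labels, excess logistic risk $\eps$ is attainable. With pairs, we prove that the minimax expected excess has exact order
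\[
\eps+\sqrt{\tau\eps}+\min\{\tau,\kappa\}.
\]
Here $\kappa=n^{-1/2}$ if the prior is known, $\kappa=n^{-1/4}$ if the learner knows only which class is larger and how many pairs were rejected, and $\kappa=1$ if it knows neither. If the prior is known but the pairs are broken into two independent samples, the exact order is $(\tau+\eps)\log\big(1+\min\{M,\sqrt\eps/(\tau+\eps)\}\big)$. Labels, intact pairs and broken pairs can thus have three polynomially different rates.
\end{abstract}

\section{Introduction}
Many weakly supervised methods rewrite the risk as an expectation over the observed data and minimize the resulting \emph{unbiased risk estimator} (URE) \citep{natarajan,chiang}. The usual guarantee has order $1/\sqrt n$, as it does for empirical risk minimization (ERM) with labels. This suggests that weak supervision costs only a constant factor.

\citet{feng} carried out this program for Pcomp data. They break the pairs into two pointwise samples, derive a URE that involves the class prior, and minimize it with the logistic loss. They propose to estimate the prior from the fraction of pairs that the labeler accepts. For the optimality of their rate they refer to a lower bound for ERM \citep{mendelson}.

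That lower bound does not cover other learners, and for the logistic loss the difference matters. Given labels, a mixture of $M$ models attains excess risk $(\log M)/n$. The excess over the Bayes risk is the Kullback--Leibler (KL) error of the predicted confidence $p(y\mid x)$. So we are asking how accurately pointwise confidences can be learned from comparisons.

The answer depends on the \emph{overlap} $\tau$, a bound on the smallest classification error in the model class. Once a good classifier is available, a pair whose second member looks positive nearly certifies that its first member is positive. The certificate fails at a rate of order $\tau$, and it is lost when the pair is broken. For finite classes, and with constants that depend only on how far the prior is from $0$ and $1$, we prove the following.
\begin{itemize}
\item We find the minimax rate for intact pairs at every overlap (Theorem~\ref{thm:intact}). When $\tau\ge n^{-1/2}$, no learner beats $n^{-1/2}$, even with two models and a known prior.
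\item We find the exact cost of not knowing the prior (also Theorem~\ref{thm:intact}). With the information that \citet{feng} use to estimate it, $n^{-1/2}$ becomes $n^{-1/4}$ in the worst case.
\item We find the minimax rate for broken pairs with a known prior (Theorem~\ref{thm:broken}). For $\log M\asymp n^{1/3}$ and $\tau=n^{-1/3}$, labels give $n^{-2/3}$, intact pairs give $n^{-1/2}$, and broken pairs give $n^{-1/3}$.
\end{itemize}
The upper bounds allow the model class to be misspecified. The lower bounds use scores of magnitude at most $\log n+O(1)$. They do not exclude faster rates when a bound on the scores is held fixed as $n$ grows.

\section{Preliminaries}
We write $\mu(h)=\int h\,d\mu$. For a signed measure $\mu$, $|\mu|$ is its variation measure and $\|\mu\|$ is the total mass of $|\mu|$. Inequalities between measures hold setwise. The KL divergence between Bernoulli laws is $\kl(\cdot,\cdot)$.

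\noindent\textbf{Binary Classification.}\quad
Let $P$ be the law of $(x,y)\in\X\times\{\pm1\}$, with marginal $P_X$ and confidence $\eta(x)=P(y=+1\mid x)$. We identify a measure on $\X\times\{\pm1\}$ with its two components. Thus $P=(P_+,P_-)$, where $P_+=\eta P_X$ and $P_-=(1-\eta)P_X$ have masses $\pi_+$ and $\pi_-$. Put $U=(P_X,P_X)$, so that $P\le U$. Throughout, $\pi_\pm\ge\pi_0$ for a fixed $\pi_0\in(0,1/4]$. The positive constants $c$ and $C$, and those hidden in $\asymp$, depend only on $\pi_0$.

A score $f:\X\to\mathbb R$ corresponds to the model $q(x,y)=1/(1+\exp(-yf(x)))$. Its logistic risk is $R(f)=R(q)=P(-\log q)$. This exceeds the Bayes risk by $\int\kl(\eta(x),q(x,+1))\,dP_X$. The error of a classifier $g:\X\to\{\pm1\}$ is $e_g=P(g(x)\ne y)$. From $n$ labeled examples, the progressive mixture of $M$ models has expected risk within $(\log M)/n$ of the best of them \citep{barron,catoni,audibert}.

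\noindent\textbf{Pcomp Classification.}\quad
The labeler draws two independent examples, rejects the pair if its labels are $(-1,+1)$, and otherwise reveals the instances $(x,x')$. The acceptance probability is $Z=1-\pi_+\pi_-$. By Theorems 1 and 2 of \citet{feng}, an accepted pair has the following law and marginals:
\begin{equation}\label{eq:law}
Q=\frac{P_+\otimes P_++P_+\otimes P_-+P_-\otimes P_-}{Z},\qquad
Q_+=\frac{P_++\pi_-P_-}{Z},\qquad Q_-=\frac{\pi_+P_++P_-}{Z}.
\end{equation}
In particular $\pi_0P_X\le Q_\pm\le\frac43P_X$, and
\begin{equation}\label{eq:invert}
P_+=Q_+-\pi_-Q_-,\qquad P_-=Q_--\pi_+Q_+.
\end{equation}
Their URE integrates the loss against the random signed measure
\begin{equation}\label{eq:zeta}
\zeta=(\zeta_+,\zeta_-)=(\delta_x-\pi_-\delta_{x'},\ \delta_{x'}-\pi_+\delta_x),\qquad \E\zeta=P.
\end{equation}
For $M$ scores bounded by $B\ge1$, their Theorem 4 gives excess risk $O(B\sqrt{(\log M)/n})$. Later work places this URE in a common framework \citep{chiang}, applies it to multicalibration \citep{futami}, or adds information to the pairs \citep{wang,tate}. We know of no published minimax lower bound for Pcomp data.

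\noindent\textbf{Learning Confidences from Noisy Labels.}\quad
\citet{rooyen} give general upper and lower bounds for learning under a known corruption. The closest work to ours is that of \citet{wu}, extended to large label sets by \citet{sima}. When each label passes through a noisy channel and the true confidence lies in a class of size $M$, \citet{wu} show that the cumulative online KL risk is $\sqrt{n\log M}$ up to logarithmic factors. So the slowdown from $1/n$ to $1/\sqrt n$ under label noise is known, and Theorem~\ref{thm:broken} at $\tau=1$ is a batch counterpart of it. Our subject is the dependence on the overlap, the pairing and the prior.

\noindent\textbf{Minimax Formulation.}\quad
Let $M\ge2$, $n\ge\max\{3,\log M\}$ and $\tau\in[0,1]$. Put
\[
\eps=\frac{\log M}{n},\qquad \bt=\tau+\eps .
\]
The minimax excess risk is
\[
\mathcal E=\inf_{\widehat f}\ \sup_{\X,\F,P}\ \Big\{\E R(\widehat f)-\min_{f\in\F}R(f)\Big\}.
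\]
The supremum is over classes $\F$ of at most $M$ scores and laws $P$ with $\min_{f\in\F}e_{\operatorname{sign}f}\le\tau$. The learner knows $\F$, $\tau$ and $\pi_0$. It may randomize and may output any score. Its data are either \emph{intact pairs}, drawn from $Q^n$, or \emph{broken pairs}, drawn from $Q_+^n\otimes Q_-^n$. We consider three kinds of information about the prior.
\begin{itemize}
\item \emph{Known:} $\pi_+\in[\pi_0,1-\pi_0]$ is fixed and given to the learner.
\item \emph{Counted:} the learner is told whether $\pi_+\ge\pi_-$, and how many pairs were drawn to obtain the $n$ accepted ones. This is the information used in Section 5 of \citet{feng}.
\item \emph{Unknown:} the learner sees only the accepted pairs.
\end{itemize}
In the last two cases the supremum also ranges over $\pi_+\in[\pi_0,1-\pi_0]$.

\section{Structure of the Data Generation Process}
Two mutually contaminated marginals do not in general determine the contamination rates \citep{scott,menon}. One might hope that the dependence within a pair determines them. It does not.

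\begin{theo}\label{thm:shift}
For every prior,
\[
Q=Q_+\otimes Q_++Q_-\otimes Q_--Q_-\otimes Q_+.
\]
Moreover, if $P^u=(P_++uQ_-,\ P_--uQ_+)$ is nonnegative, then it is a probability law with prior $\pi_++u$ and with the same pair law $Q$ as $P$.
\end{theo}
See Appendix~\ref{app:shift} for the proof. Although the marginals determine $Q$, we will see that a sample from $Q$ can be much more informative than samples from its marginals.

The unbiased, corrected and progressive estimators of \citet{feng} depend only on the two multisets $\{x_i\}$ and $\{x_i'\}$. These are dependent when they come from the same pairs. The next lemma carries our lower bound for broken pairs over to that case.

\begin{lemma}\label{lem:shuffle}
For all $n$ and $P$, the laws of the two multisets under $Q^n$ and under $Q_+^n\otimes Q_-^n$ are within total variation distance $1/(2\sqrt3)<0.29$.
\end{lemma}
Appendix~\ref{app:shuffle} proves this by an orthogonal expansion familiar from the broken sample problem \citep{bai}.

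We now put the pairing to use. Fix a classifier $g$, and let $a=P_+(g=-1)$ and $b=P_-(g=+1)$, so that $e_g=a+b$. Take guesses $\hat a,\hat b\in[0,1]$ and $\hat\pi_+=1-\hat\pi_-\in[\pi_0,1-\pi_0]$. Let $\hat Z$ and $\hat\zeta$ be $Z$ and $\zeta$ computed with $\hat\pi_\pm$. Define the \emph{anchored estimator} $\xi=(\xi_+,\xi_-)$ by
\begin{equation}\label{eq:xi}
\begin{aligned}
\hat\pi_+\xi_+&=\hat Z\,\I[g(x')=+1]\,\delta_x+(\hat a-\hat b)\hat\zeta_+-\hat b\,\hat\zeta_-,\\
\hat\pi_-\xi_-&=\hat Z\,\I[g(x)=-1]\,\delta_{x'}+(\hat b-\hat a)\hat\zeta_--\hat a\,\hat\zeta_+.
\end{aligned}
\end{equation}
The first term in each line labels one member of the pair by looking at the other. The remaining terms correct for the errors of $g$.

\begin{theo}\label{thm:anchor}
The anchored estimator satisfies $\|\xi\|\le C$ and
\[
|\E\xi-P|\le C\big(|\hat\pi_+-\pi_+|+|\hat a-a|+|\hat b-b|\big)U,\qquad
\E|\xi|\le CP+C(e_g+\hat a+\hat b)U.
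\]
If $\hat a=\hat b=0$, then also $|\E\xi-P|\le C|\hat\pi_+-\pi_+|\,P+Ce_gU$.
\end{theo}
See Appendix~\ref{app:anchor} for the proof. With correct guesses, $\xi$ is a URE whose negative terms have size $O(e_g)$. Those of $\zeta$ have constant size.

\section{The Minimax Rates}
We first describe the two procedures used by our learners, and then state the rates.

\subsection{Aggregation with Signed Risk Estimators}
\noindent\textbf{Pilot Classifier.}\quad
Let $g$ maximize $\sum_i(g(x_i)-g(x_i'))$ over $\{\operatorname{sign}f:f\in\F\}$. This is balanced error minimization \citep{menon}, and it does not need the prior.

\begin{lemma}\label{lem:pilot}
If $g$ is computed from $\lfloor n/3\rfloor$ intact or broken pairs, then $\E e_g^2\le C\bt^2$.
\end{lemma}
Appendix~\ref{app:pilot} gives the proof.

\noindent\textbf{Aggregation.}\quad
Let $q_1,\dots,q_M$ be models, and suppose that the $s$-th of $n'$ independent pairs yields a signed measure $\xi_s$. Starting from $w_{1j}=1/M$, set
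\begin{gather*}
\bar q_s=\sum_jw_{sj}q_j,\qquad r_{sj}=\frac{q_j}{\bar q_s},\qquad \psi_{sj}=2\log\frac{1+r_{sj}}2,\\
G_{sj}=\xi_s(\psi_{sj})+\gamma\sum_{y=\pm1}\psi_{sj}(x_s,y)^2,\qquad w_{s+1,j}\propto w_{sj}\exp(\lambda G_{sj}).
\end{gather*}
The output is $\hat q=\frac1{n'}\sum_{s=1}^{n'}\bar q_s$. This modifies the progressive mixture in two ways. The log-ratio is replaced by $\psi$, a standard device for bounding it below \citep{birge}. A bonus is added, in the spirit of Exp3.P \citep{auer}, to absorb a bias of either sign in $\xi$.

\begin{theo}\label{thm:agg}
Let $(\xi_s,x_s)$ be i.i.d.\ with $x_s\sim Q_+$. Suppose that, for some $W\ge1$ and $t,\rho\ge0$,
\[
\|\xi_s\|\le W,\qquad |\E\xi_s-P|\le\sqrt t\,P+tU,\qquad \E|\xi_s|\le WP+\rho U.
\]
Suppose that every $q_j\ge\theta$, where $0<\theta\le1/2$. Let $0\le\gamma\le\theta$ and $0<\lambda\le1/(16W^2)$. Then, with the convention $0/0=0$,
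\[
\E R(\hat q)-\min_jR(q_j)\le\frac{\log M}{\lambda n'}+C\Big(\gamma+\frac{t^2}{\gamma}\Big)+8\lambda W\rho\,\E D,
\]
where $D=\frac1{n'}\sum_s\sum_jw_{sj}U(|r_{sj}-1|)\le4$.
\end{theo}
See Appendix~\ref{app:agg} for the proof. To meet the condition $q_j\ge\theta$, we \emph{floor} each model at $\theta$, replacing $q$ by $\theta+(1-2\theta)q$. The floored model is at least $(1-\theta)q$, so its risk is larger by at most $2\theta$.

\subsection{Intact Pairs}
\begin{theo}\label{thm:intact}
For intact pairs,
\[
\mathcal E\asymp\eps+\sqrt{\tau\eps}+\min\{\tau,\kappa\},\qquad
\kappa=\begin{cases}n^{-1/2}&\text{if the prior is known,}\\ n^{-1/4}&\text{if the prior is counted,}\\ 1&\text{if the prior is unknown.}\end{cases}
\]
The lower bound holds with scores bounded in magnitude by $\log n+C$.
\end{theo}
Appendix~\ref{app:intact} gives the proof. The upper bound is attained by aggregating with the anchored estimator.

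The term $\eps$ is present even with labels. The term $\sqrt{\tau\eps}$ arises because the instances used as certificates are themselves impure. The last term comes from a single scalar. For an accurate classifier, the rare event $(g(x),g(x'))=(-1,+1)$ has probability about $(\pi_+a+\pi_-b)/Z$. Its frequency does not reveal how the error is divided between $a$ and $b$. That division must be read from events of constant probability, using the prior.

The exponent $1/4$ comes from nearly balanced classes, since $Z=\frac34+(\pi_+-\frac12)^2$. This obstruction is not specific to the logistic loss, as the following consequence of Theorem~\ref{thm:shift} shows.

\begin{corollary}\label{cor:zeroone}
For every learner with $n$ intact pairs and a counted prior, there is a law with $|\X|=2$ under which its expected classification error exceeds the Bayes error by at least $cn^{-1/4}$.
\end{corollary}

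\subsection{Broken Pairs}
\begin{theo}\label{thm:broken}
For broken pairs and a known prior,
\[
\mathcal E\asymp\bt\,\log\Big(1+\min\Big\{M,\frac{\sqrt\eps}{\bt}\Big\}\Big).
\]
The lower bound holds with scores bounded in magnitude by $\log n+C$. It also holds for learners that see only the two multisets obtained from $n$ intact pairs.
\end{theo}
Appendix~\ref{app:broken} gives the proof. For $\tau\ge\sqrt\eps$ the rate is $\sqrt\eps$. In this range, no method that discards the pairing can improve the bound of \citet{feng} beyond removing the factor $B$, whatever correction function, sample selection or regularizer it uses. Keeping the pairs can improve it by a power of $n$, as Table~\ref{tab} shows.

\begin{table}[h]
\centering
\caption{Orders of the excess logistic risk when $\log M\asymp n^{1/3}$. The first row is the classical upper bound. The other rows are exact minimax orders.}\label{tab}
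\medskip
\begin{tabular}{lccc}
\toprule
Data & $\tau=0$ & $\tau=n^{-1/3}$ & $\tau=1/10$\\
\midrule
Labels & $n^{-2/3}$ & $n^{-2/3}$ & $n^{-2/3}$\\
Intact pairs, known prior & $n^{-2/3}$ & $n^{-1/2}$ & $n^{-1/3}$\\
Intact pairs, counted prior & $n^{-2/3}$ & $n^{-1/3}$ & $n^{-1/4}$\\
Intact pairs, unknown prior & $n^{-2/3}$ & $n^{-1/3}$ & $1$\\
Broken pairs, known prior & $n^{-2/3}\log n$ & $n^{-1/3}$ & $n^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
We determined the minimax expected logistic risk of Pcomp learning over finite classes, up to constants that depend on $\pi_0$. Breaking the pairs and estimating the prior can each cost a power of $n$. Even intact pairs with a known prior can be polynomially worse than labels.

Our learners are given $\tau$, and we have not shown that the same rates are attainable without it. We also leave open the dependence on $\pi_0$ for rare classes, and the rates that hold with high probability.

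\appendix
\section{Proof of Theorem \ref{thm:shift}}\label{app:shift}
Adding the two equations in \eqref{eq:invert} gives $P_X=\pi_-Q_++\pi_+Q_-$. Substitute this and \eqref{eq:invert} into $ZQ=P_+\otimes P_X+P_-\otimes P_-$. The terms in $Q_+\otimes Q_-$ cancel, leaving
\[
ZQ=(\pi_-+\pi_+^2)\,Q_+\otimes Q_++(1-\pi_+\pi_-)\,Q_-\otimes Q_--(\pi_++\pi_-^2)\,Q_-\otimes Q_+.
\]
All three coefficients equal $Z$, which proves the identity.

Next, $P^u$ has total mass one and prior $\pi_++u$, and
\[
P^u_+=Q_+-(\pi_--u)Q_-,\qquad P^u_-=Q_--(\pi_++u)Q_+.
\]
This is the system \eqref{eq:invert} for $P^u$. Its determinant is at least $3/4$, so the pair law of $P^u$ has marginals $Q_\pm$. By the identity, that pair law is $Q$.\qed

\section{Proof of Lemma \ref{lem:shuffle}}\label{app:shuffle}
In both experiments, the instances are drawn independently from the class-conditional laws given the labels. It therefore suffices to compare the label sequences after the second sequence has been permuted uniformly at random.

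In an accepted pair, $\Pr(y=-1)=\pi_-^2/Z$ and $\Pr(y'=+1)=\pi_+^2/Z$. These two events are disjoint, and their complements have probabilities $\pi_+/Z$ and $\pi_-/Z$. Hence the standardized labels $v,v'$ have correlation $\beta=\sqrt{\pi_+\pi_-}\le1/2$. As they are binary, their joint law has density $1+\beta vv'$ with respect to the product of its marginals. Averaging $\prod_i(1+\beta v_iv_i')$ over permutations of the $v_i'$ gives the likelihood ratio
\[
\sum_{l=0}^n\beta^l\,\binom nl^{-1}S_l(v_1,\dots,v_n)\,S_l(v_1',\dots,v_n'),
\]
where $S_l$ is the elementary symmetric polynomial of degree $l$. Under the product law, the functions multiplying the $\beta^l$ are orthonormal. Thus $\chi^2=\sum_{l=1}^n\beta^{2l}\le1/3$, and the total variation distance is at most $\frac12\sqrt{\chi^2}$.\qed

\section{Proof of Theorem \ref{thm:anchor}}\label{app:anchor}
By \eqref{eq:law},
\begin{equation}\label{eq:anchor}
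\begin{aligned}
Z\,\E\big[\I[g(x')=+1]\delta_x\big]&=(\pi_+-a+b)P_++bP_-,\\
Z\,\E\big[\I[g(x)=-1]\delta_{x'}\big]&=(\pi_-+a-b)P_-+aP_+.
\end{aligned}
\end{equation}
Together with $\E\zeta_\pm=P_\pm$, this shows that $\E\xi=P$ when the three guesses are correct. The coefficients of $\delta_x$ and $\delta_{x'}$ in $\xi_\pm$ are bounded and Lipschitz in the guesses. Since $Q_\pm\le\frac43P_X$, the bounds on $\|\xi\|$ and $|\E\xi-P|$ follow.

The first terms in \eqref{eq:xi} are nonnegative, and by \eqref{eq:anchor} they contribute at most $CP+Ce_gU$ to $\E|\xi|$. The other terms contribute at most $C(\hat a+\hat b)U$.

Finally, let $\hat a=\hat b=0$. By \eqref{eq:anchor}, $\E\xi_\pm$ differs from $\frac{\hat Z\pi_\pm}{Z\hat\pi_\pm}P_\pm$ by at most $Ce_gP_X$. The scalar factor is within $C|\hat\pi_+-\pi_+|$ of one.\qed

\section{Proof of Lemma \ref{lem:pilot}}\label{app:pilot}
Consider a fixed candidate $g$ with errors $a$ and $b$, and let $h=\I[g=+1]$. By \eqref{eq:law},
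\begin{equation}\label{eq:ber}
\E[h(x)-h(x')]=(\pi_+\pi_--\pi_-a-\pi_+b)/Z.
\end{equation}
Let $h^\circ$ correspond to a candidate with error at most $\tau$, and put $V=(h^\circ-h)(x)-(h^\circ-h)(x')$. Then $|V|\le2$, $\E V^2\le C(e_g+\tau)$ and $\E V\ge\pi_0e_g-\frac43\tau$.

If $e_g\ge3\tau/\pi_0$, then $\E V\ge\pi_0e_g/2$. By Bernstein's inequality, the sample mean of $V$ is then nonpositive with probability at most $\exp(-cne_g)$. Hence the selected classifier satisfies $\Pr(e_g\ge z)\le M\exp(-cnz)$ for all $z\ge3\tau/\pi_0$. Integrating this tail proves the lemma.\qed

\section{Proof of Theorem \ref{thm:agg}}\label{app:agg}
For $r>0$, introduce
\[
\psi=2\log\frac{1+r}2,\qquad \Delta=r-1-\psi,\qquad \Gamma=\psi-\log r,
\]
and let $\phi(z)=\exp(z)-1-z$.

\begin{lemma}\label{lem:elem}
For all $r>0$ and $t\ge0$,
\[
\psi^2/8\le\phi(|\psi|/2)\le\Delta\le|r-1|,\qquad \sqrt t\,|\psi|\le\Gamma+Ct(1+|\psi|).
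\]
\end{lemma}
\begin{proof}
The first inequality is $\phi(z)\ge z^2/2$ for $z\ge0$. For the second, note that $\Delta=2\phi(\psi/2)$ and $\psi/2\ge-\log2$. Comparing derivatives gives $\phi(z)\le2\phi(-z)$ on $[0,\log2]$, which suffices. The third follows from $\psi\ge0$ when $r\ge1$, and from $-\psi\le2(1-r)$ when $r<1$.

Next, $\Gamma=2\log\cosh(\frac12\log r)$ and $|\psi|\le2|\log r|$. Therefore $\Gamma\ge c_1\min\{\psi^2,|\psi|\}$ for a universal $c_1>0$. If $\sqrt t\le c_1$, this gives $\sqrt t|\psi|\le\Gamma+t/(4c_1)$. Otherwise $\sqrt t|\psi|\le t|\psi|/c_1$.
\end{proof}

Fix a round and a model, condition on the earlier rounds, and drop the indices. Let $\upsilon=(\delta_x,\delta_x)$. Then $G=\xi(\psi)+\gamma\upsilon(\psi^2)$ and $\pi_0U\le\E\upsilon\le2U$.

\noindent\textbf{Lower Bound on the Mean.}\quad
By Lemma~\ref{lem:elem} and $P\le U$,
\begin{align}
\E G&\ge P(\psi)-\sqrt t\,P(|\psi|)-tU(|\psi|)+\pi_0\gamma U(\psi^2)\nonumber\\
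&\ge P(\log r)-Ct-CtU(|\psi|)+\pi_0\gamma U(\psi^2)
\ \ge\ P(\log r)-C(t+t^2/\gamma).\label{eq:mean}
\end{align}

\noindent\textbf{Upper Bound on the Exponential Moment.}\quad
Let $\mu$ be a nonnegative measure of mass at most $z$, where $0<z\le1/2$. We use convexity, $\phi(0)=0$, and the inequality $\phi(\alpha v)\le\alpha^2\phi(v)$ for $\alpha\in[0,1]$ and $v\ge0$. They give
\begin{equation}\label{eq:jensen}
\phi\big(\mu(|\psi|)\big)\le z^{-1}\mu\big(\phi(z|\psi|)\big)\le4z\,\mu\big(\phi(|\psi|/2)\big)\le4z\,\mu(\Delta).
\end{equation}
Since $r\le1/\theta$, we have $|\psi|\le2\log(1/\theta)$. Since $\gamma\le\theta$ and $\sqrt\theta\log(1/\theta)\le1$, it follows that $\gamma|\psi|\le2\sqrt\gamma$. Hence $|G|\le|\xi|(|\psi|)+2\sqrt\gamma\,\upsilon(|\psi|)$.

Now use $\phi(v)\le\phi(|v|)$ and $\phi(v+v')\le\frac12\phi(2v)+\frac12\phi(2v')$, and apply \eqref{eq:jensen} to $2\lambda|\xi|$ and to $4\lambda\sqrt\gamma\,\upsilon$. This yields
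\[
\phi(\lambda G)\le8\lambda^2W|\xi|(\Delta)+64\lambda^2\gamma\,\upsilon(\Delta).
\]
As $\lambda\le1/(16W^2)$, we obtain
\[
\E\phi(\lambda G)\le\lambda\big[\tfrac12P(\Delta)+(8\lambda W\rho+8\gamma)U(\Delta)\big].
\]
The inequality $\psi^2\le8\Delta$ implies $\sqrt t|\psi|\le\frac12\Delta+4t$ and $|\psi|\le1+8\Delta$. Therefore
\[
\E G\le P(\psi)+\tfrac12P(\Delta)+6t+(8t+16\gamma)U(\Delta).
\]
Combining the last two displays with $\psi+\Delta=r-1$ gives
\begin{equation}\label{eq:mgf}
\E\exp(\lambda G)\le1+\lambda\big[P(r-1)+6t+(8t+24\gamma+8\lambda W\rho)\,U(|r-1|)\big].
\end{equation}

\noindent\textbf{Summing over the Rounds.}\quad
We have $\sum_kw_{sk}r_{sk}=1$ pointwise. So the term $P(r-1)$ vanishes when \eqref{eq:mgf} is averaged with the weights, and $\sum_kw_{sk}U(|r_{sk}-1|)\le4$. Because $w_{n'+1,j}\le1$,
\[
\lambda\sum_sG_{sj}\le\log M+\sum_s\log\sum_kw_{sk}\exp(\lambda G_{sk}).
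\]
Take expectations, using \eqref{eq:mean} on the left and $\log v\le v-1$ with \eqref{eq:mgf} on the right. We get
\[
\frac1{n'}\sum_s\E P(\log r_{sj})\le\frac{\log M}{\lambda n'}+C\Big(t+\gamma+\frac{t^2}\gamma\Big)+8\lambda W\rho\,\E D.
\]
The theorem follows because $P(\log r_{sj})=R(\bar q_s)-R(q_j)$, the risk is convex in $q$, and $t\le\gamma+t^2/\gamma$.\qed

\section{A Family of Hard Distributions}\label{app:hard}
In every logistic lower bound, $\F$ consists of the logits of the candidate confidences $\eta$, clipped to $[-B,B]$. The clipped true logit has the sign of a Bayes classifier. Its risk exceeds the Bayes risk by at most $\exp(-B)$. The rates in Theorems~\ref{thm:intact} and~\ref{thm:broken} are at least $c/n$, so this difference is absorbed by taking $B=\log n+C$. It thus suffices to bound the excess over the Bayes risk, using at most $M$ laws with Bayes error at most $\tau$.

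We will use the following inequality. For $0<\delta\le1$, $0<p<1$ and $J\ge1$,
\begin{equation}\label{eq:kl}
\kl(\delta,p)+(J-1)\kl(0,p)\ge\delta\log\frac\delta p-\delta+Jp\ge\delta\log J.
\end{equation}

Fix integers $k\ge1$ and $m\ge2$, and reals $\delta\in(0,1]$, $\nu\in[0,\pi_0/4]$ and $w>0$ with $kmw\le\pi_0/4$. The instance space consists of two points $\oplus,\ominus$ and $k$ blocks of $m$ cells, each cell having mass $w$. For $\omega\in\{1,\dots,m\}^k$, put
\[
\eta_\omega(\oplus)=1-\nu,\qquad\eta_\omega(\ominus)=0,\qquad\eta_\omega(i,l)=\delta\,\I[l=\omega_i].
\]
Give $\oplus$ the mass $(\pi_+-kw\delta)/(1-\nu)$, which lies in $[0,\pi_++\pi_0/2]$. Give $\ominus$ the remaining mass. Each law then has prior $\pi_+$ and Bayes error at most $\nu+kw\min\{\delta,1-\delta\}$. Draw $\omega$ uniformly, and let $I$ be the mutual information between $\omega$ and the data.

\begin{lemma}\label{lem:fano}
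There is a universal $c_0>0$ with the following property. If $I\le c_0k\log m$, then with probability at least $0.4$ the risk of any learner exceeds the Bayes risk by at least $\frac18kw\delta\log m$.
\end{lemma}
\begin{proof}
Fix an output model. Call a position $l$ in block $i$ \emph{cheap} if the excess risk on that block is below $\frac12w\delta\log m$ when $\omega_i=l$. Suppose that a block has $J\ge1$ cheap positions, and take the one with the smallest predicted confidence. By \eqref{eq:kl}, its excess is at least $w\delta\log J$. So $J<\sqrt m$, and the fraction of cheap positions is at most $\beta=\min\{1/2,m^{-1/2}\}$.

Let $A$ be the event that the total excess is below $\frac18kw\delta\log m$. On $A$, more than $3k/4$ of the $\omega_i$ are cheap. For fixed $\alpha>1/2$, the ratio $\kl(\alpha,z)/\log(1/z)$ is bounded away from zero on $(0,1/2]$. So if $\omega$ were independent of the output, Chernoff's bound would give $A$ a probability
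\[
p_0\le\min\{1/2,\ \exp(-k\,\kl(3/4,\beta))\}\le\min\{1/2,\ m^{-c_2k}\}
\]
for a universal $c_2>0$. We finish with Fano's argument in its data-processing form \citep[see][]{fano}. If $\Pr(A)\ge0.6$, then $I\ge\kl(0.6,p_0)\ge c_3k\log m$ for a universal $c_3>0$. Take $c_0<c_3$.
\end{proof}

\begin{lemma}\label{lem:info}
For broken pairs, $I\le Cnkw\delta^2$. For intact pairs and $m=2$, $I\le Cnkw\delta^2/(\delta+\nu)$.
\end{lemma}
\begin{proof}
Let $\bar\eta$ equal $\delta/m$ on every cell and agree with $\eta_\omega$ elsewhere. It has prior $\pi_+$, and $d=\eta_\omega-\bar\eta$ satisfies $P_X(d^2)\le kw\delta^2$. The information $I$ is at most the largest KL divergence of the data law under $\eta_\omega$ from the data law under $\bar\eta$. We bound each one-observation divergence by the $\chi^2$ divergence.

With respect to $P_X$, the marginals $Q_\pm$ have densities at least $\pi_0$, and these change by at most $\frac43|d|$. This proves the first claim.

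With respect to $P_X\otimes P_X$, the pair law has density $[1-(1-\eta(x))\eta(x')]/Z$. It changes by at most $\frac43(|d(x)|+|d(x')|)$, and only when $x$ or $x'$ is a cell. Under $\bar\eta$ it is at least $\max\{\bar\eta(x),1-\bar\eta(x')\}$. For $m=2$, this is at least $\max\{\delta/2,\nu\}$ whenever $x$ or $x'$ is a cell. This proves the second claim.
\end{proof}

\section{Proofs of Theorem \ref{thm:intact} and Corollary \ref{cor:zeroone}}\label{app:intact}
\subsection{Upper Bound}
Use three disjoint parts of the sample, each with $n'=\lfloor n/3\rfloor$ pairs. The first gives the pilot $g$. The second gives empirical frequencies $\hat s_\pm$ for
\[
s_+=Q_+(g=+1),\qquad s_-=Q_-(g=-1).
\]
Their total error $z=|\hat s_+-s_+|+|\hat s_--s_-|$ satisfies $\E z^4\le C/n^2$. By \eqref{eq:invert},
\begin{equation}\label{eq:ab}
a=1-s_+-\pi_-s_-,\qquad b=1-s_--\pi_+s_+.
\end{equation}
On the third part, we aggregate the models of $\F$, floored at $\theta$, using the anchored estimator. Conditionally on everything else, Theorems~\ref{thm:anchor} and~\ref{thm:agg} apply with $W\le C$. Hence the expected excess is at most
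\begin{equation}\label{eq:master}
C\big(\eps/\lambda+\theta+\E t^2/\theta+\lambda\,\E\rho\big)\qquad\text{when }\gamma=\theta.
\end{equation}
Below, each guess is projected onto its permitted interval, which can only reduce its error.

\noindent\textbf{The Case $\tau\le\kappa$.}\quad
Subtracting the equations in \eqref{eq:ab} gives $\pi_+=(s_++a-b)/(s_++s_-)$. By \eqref{eq:ber}, $s_++s_-\ge1-\pi_+\pi_-/Z\ge2/3$. Take
\[
\hat a=\hat b=0,\qquad\hat\pi_+=\hat s_+/\max\{\hat s_++\hat s_-,\,1/2\}.
\]
Then $|\hat\pi_+-\pi_+|\le C(e_g+z)$. By the last claim of Theorem~\ref{thm:anchor}, we may take $t=C(e_g+z^2)$ and $\rho=Ce_g$. Lemma~\ref{lem:pilot} gives $\E t^2\le C\bt^2$ and $\E\rho\le C\bt$. With $\theta=\bt/4$ and $\lambda=1/(16W^2)$, the bound \eqref{eq:master} is at most $C(\eps+\tau)$. This case uses no information about the prior.

\noindent\textbf{The Case $\tau>\kappa$.}\quad
Here the prior is known or counted. If it is known, take $\hat\pi_+=\pi_+$. Otherwise, let $N$ be the number of pairs drawn. It is independent of the accepted pairs and is a sum of $n$ independent geometric variables with mean $1/Z$. Following \citet{feng}, take $\hat\pi_+=\frac12\pm\sqrt{\max\{n/N-3/4,0\}}$ with the given sign. Then
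\[
|\hat\pi_+-\pi_+|^2\le|n/N-Z|\le|N/n-1/Z|,
\]
and the right side has mean at most $Cn^{-1/2}$. So in both cases $\E|\hat\pi_+-\pi_+|^2\le C\kappa^2$.

Obtain $\hat a$ and $\hat b$ by inserting the estimates into \eqref{eq:ab}. By Theorem~\ref{thm:anchor}, we may take $t=C(|\hat\pi_+-\pi_+|+z)$ and $\rho=C(e_g+t)$. Thus $\E t^2\le C\kappa^2$ and $\E\rho\le C(\bt+\kappa)$. With $\theta=\kappa/2$ and $\lambda=\sqrt{\eps/\bt}/(16W^2)$, the bound \eqref{eq:master} is at most
\[
C(\sqrt{\bt\eps}+\kappa)\le C(\eps+\sqrt{\tau\eps}+\kappa).
\]

\subsection{Lower Bound}
We treat the three terms separately. A lower bound for a known prior also holds in the other two cases, because a learner that knows the prior can simulate the side information. Each $c$ in a choice of parameters is a sufficiently small constant.

\noindent\textbf{The Terms $\eps$ and $\sqrt{\tau\eps}$.}\quad
Use Appendix~\ref{app:hard} with $m=2$ and $k=\lfloor\log_2M\rfloor\asymp n\eps$.

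First take $\delta=1$, $\nu=0$ and $w=c/n$. The Bayes error is zero, and Lemma~\ref{lem:info} gives $I\le c_0k\log2$. Lemma~\ref{lem:fano} gives an excess of order $\eps$. This also covers the second term when $\tau<\eps$.

When $\tau\ge\eps$, take $w=\pi_0/(8k)$, $\nu=\pi_0\tau/4$ and $\delta=c\sqrt{\tau\eps}$. The Bayes error is at most $\nu+\delta\le\tau$, and $I\le Cc^2n\eps\le c_0k\log2$. Lemma~\ref{lem:fano} gives an excess of order $\sqrt{\tau\eps}$.

\noindent\textbf{A Two-Point Bound.}\quad
For the last term, assume $\tau>0$ and let $\X=\{\oplus,\ominus\}$. Suppose that two laws both give $\ominus$ mass at least $\pi_0/2$, with $\eta(\ominus)=0$ under the first and $\eta(\ominus)\ge u/2$ under the second. By \eqref{eq:kl} with $J=2$, the two excess risks of any model sum to at least $cu$. If the two data laws are within total variation distance $1/2$, every learner therefore has expected excess at least $cu/4$ under one of them. We construct such laws with $u=c\min\{\tau,\kappa\}$.

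\noindent\textbf{Known Prior.}\quad
Take
\[
P=\big(\pi_+\delta_\oplus,\ \ v\delta_\oplus+(\pi_--v)\delta_\ominus\big),\qquad
P'=\big((\pi_+-u)\delta_\oplus+u\delta_\ominus,\ \ \pi_-\delta_\ominus\big),
\]
where $0<v\le2u/\pi_0$ solves $v(\pi_--v)=u(\pi_+-u)$. Both laws have prior $\pi_+$ and Bayes error at most $\tau$. By the choice of $v$, the pair $(\ominus,\oplus)$ has the same probability under both. The other three pairs have probabilities bounded below by a constant and differing by at most $Cu$. So the KL divergence between the data laws is at most $Cnu^2\le1/2$. Pinsker's inequality completes this case.

\noindent\textbf{Counted or Unknown Prior.}\quad
Take $P=\big(\frac12\delta_\oplus,\ u\delta_\oplus+(\frac12-u)\delta_\ominus\big)$, and let $P^u$ be as in Theorem~\ref{thm:shift}. For $u\le1/8$, the measure $P^u$ is nonnegative and gives $\ominus$ mass at least $1/4$. Moreover,
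\[
P^u_+(\ominus)=\tfrac43u(\tfrac12-u)\in[u/2,u].
\]
Both Bayes errors are at most $2u\le\tau$, and both priors lie in $[1/2,3/4]$. The pair laws are identical, which settles the case of an unknown prior.

For a counted prior, both laws satisfy $\pi_+\ge\pi_-$, so only $N$ can distinguish them. The acceptance probabilities are $3/4$ and $3/4+u^2$. The KL divergence between the two laws of $N$ is
\[
\tfrac43n\,\kl\big(\tfrac34,\tfrac34+u^2\big)\le Cnu^4\le\tfrac12.
\]
Pinsker's inequality completes the proof of Theorem~\ref{thm:intact}.\qed

\subsection{Proof of Corollary \ref{cor:zeroone}}
Let $u=cn^{-1/4}$. Let $P$ give mass $1/2$ to each of two points, with confidences $(1-u)/2$ and $(1+u)/2$. Then $\pi_+=1/2$ and $Q_++Q_-=2P_X$, and $P^u$ is nonnegative. At the first point, $P_+-P_-=-u/2$ and $P^u_+-P^u_-=u/2$. So the excess errors of any classifier under $P$ and $P^u$ sum to at least $u/2$. As above, the two data laws are within total variation distance $1/2$. One of the expected excess errors is therefore at least $u/8$.\qed

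\section{Proof of Theorem \ref{thm:broken}}\label{app:broken}
Write $T=\bt\log(1+\min\{M,\sqrt\eps/\bt\})$.

\subsection{Upper Bound}
Match the $i$-th members of the two independent samples. The resulting measures $\zeta$ in \eqref{eq:zeta} are i.i.d.\ and satisfy the assumptions of Theorem~\ref{thm:agg} with $W=3$, $t=0$ and $\rho\le C$. We always take $\gamma=0$. We first floor all models at $1/(2n)$, at a cost of at most $1/n\le CT$.

If $\bt^2>\eps/2$, then $T\ge c\sqrt\eps$, and Theorem~\ref{thm:agg} with $\lambda=c\sqrt\eps$ suffices. So assume $\bt^2\le\eps/2$. Compute the pilot $g$ on a third of the data, and use another third for what follows. We describe a model by the probability $p(x)=q(x,-g(x))$ that it assigns to an error of $g$. Its risk is then
\[
R(p)=P\big(-\I[y\ne g]\log p-\I[y=g]\log(1-p)\big).
\]
We give one learner for each term of the minimum in $T$.

\noindent\textbf{The Bound $C\bt\log(1+\sqrt\eps/\bt)$.}\quad
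Let $\sigma=\eps/(2\bt)$, which lies in $[\bt,1/2]$. Aggregate the models $p_j'=\sigma+(1-\sigma)p_j$. They satisfy
\begin{equation}\label{eq:one}
R(p_j')-R(p_j)\le-(1-e_g)\log(1-\sigma).
\end{equation}
The output has the form $\hat p'=\sigma+(1-\sigma)\hat p$, where $\hat p$ is the average of the mixtures $\bar p_s=\sum_jw_{sj}p_j$. By convexity, $\sum_jw_{sj}|p_j-\bar p_s|\le2\bar p_s(1-\bar p_s)$. Hence $\sum_jw_{sj}|r_{sj}-1|$ is at most $2\bar p_s/\sigma$ at the label $-g$, and at most $2\bar p_s$ at the label $g$. Thus $D\le4P_X(\hat p)/\sigma$. With $\lambda=c\sigma$, Theorem~\ref{thm:agg} gives, conditionally on $g$,
\begin{equation}\label{eq:two}
\E R(\hat p')-R(p_j')\le C\bt+\tfrac12\E P_X(\hat p).
\end{equation}
The learner returns $\tilde p=\bt+(1-\bt)\hat p/2$. Pointwise,
\[
\frac{\hat p'}{\tilde p}\le\frac{2\sigma}{\bt}=\frac{\eps}{\bt^2},\qquad
\log\frac{1-\hat p'}{1-\tilde p}\le\log(1-\sigma)+2\bt-\frac{\hat p}2.
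\]
Since $P(\I[y=g]\hat p)\ge P_X(\hat p)-e_g$, it follows that
\begin{equation}\label{eq:three}
R(\tilde p)-R(\hat p')\le e_g\log\frac\eps{\bt^2}+(1-e_g)\log(1-\sigma)+2\bt+\frac{e_g}2-\frac12P_X(\hat p).
\end{equation}
Add \eqref{eq:one}, \eqref{eq:two} and the expectation of \eqref{eq:three}. The terms in $\log(1-\sigma)$ and $P_X(\hat p)$ cancel. By Lemma~\ref{lem:pilot} and $\eps/\bt^2\ge2$, the expected excess is at most $C\bt\log(\eps/\bt^2)$.

\noindent\textbf{The Bound $C\bt\log(1+M)$.}\quad
Condition on $g$. Let $m_j=P_X(p_j)$, and let $\hat m_j$ be the sample mean of $p_j$ over $n'=\lfloor n/3\rfloor$ fresh points from $Q_+$. Then $\pi_0m_j\le\E\hat m_j\le2m_j$ and $\operatorname{Var}\hat m_j\le\E\hat m_j/n'$. The learner returns
\[
\tilde p=\frac1{2M}\sum_j\alpha_jp_j,\qquad\alpha_j=\frac{\bt}{\bt+\hat m_j}.
\]
Chebyshev's inequality gives $\E\alpha_j\le(2\bt+4/n')/\E\hat m_j$, so $\E P_X(\tilde p)\le C\bt$. Jensen's inequality gives
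\[
\E\log(1/\alpha_j)\le\log(1+2m_j/\bt)\le\sqrt{2m_j/\bt}.
\]
We have $\alpha_jp_j/(2M)\le\tilde p\le1/2$, and hence $-\log(1-\tilde p)\le2\tilde p$. Also $P(-\I[y=g]\log(1-p_j))\ge m_j-e_g$. Therefore
\begin{align*}
\E R(\tilde p)-R(p_j)&\le e_g\log(2M)+e_g\sqrt{2m_j/\bt}+C\bt-m_j+e_g\\
&\le e_g\big(1+\log(2M)\big)+\frac{e_g^2}{2\bt}+C\bt.
\end{align*}
Averaging over $g$ with Lemma~\ref{lem:pilot} proves the bound.

\subsection{Lower Bound}
Let $u=\min\{\max\{\tau,\eps\},\sqrt\eps\}$, which lies in $[\eps,\sqrt\eps]$. In Appendix~\ref{app:hard}, take
\[
m=\min\{M,\lfloor2\eps/u^2\rfloor\},\qquad k=\Big\lfloor\frac{\log M}{\log m}\Big\rfloor,\qquad
\delta=\frac\eps u,\qquad w=\frac{cu^2}{k\eps},\qquad\nu=0.
\]
Then $m\ge2$, $kmw\le2c$, and $\frac12\log M\le k\log m\le\log M$. If $\tau\le\eps$, then $\delta=1$ and the Bayes error is zero. Otherwise the Bayes error is at most $kw\delta=cu\le\tau$.

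By Lemma~\ref{lem:info}, $I\le Cc\log M\le c_0k\log m$ when $c$ is small. By Lemma~\ref{lem:fano}, the excess is at least $\frac c8u\log m$ with probability at least $0.4$. If the learner instead sees the two multisets obtained from intact pairs, Lemma~\ref{lem:shuffle} shows that the same event has probability at least $0.11$.

It remains to compare $u\log m$ with $T$. If $\tau\ge\sqrt\eps$, then $T\le\sqrt\eps=u$. Otherwise $u\le\bt\le2u$ and $m\ge\min\{M,\sqrt\eps/\bt\}$, so $T\le2u\log(1+m)\le4u\log m$.\qed

\end{document}
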